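# The Optimal Regret Exponent of Linear Surrogates for Long-Only Quadratic Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear surrogate makes an optimization problem smaller by restricting its $n$ decision variables to the span of $m$ learned directions. We determine how quickly the resulting regret can decay with $m$, uniformly in $n$, for long-only quadratic programs. In our setting the Hessian is fixed and has condition number at most $\kappa>1$. The linear term is a bounded linear function of $p$ uniformly distributed features. The feasible region is a normalized simplex, or the nonnegative orthant, in which case the linear term also has an intercept. For fixed $p$ and $\kappa$, the worst-case regret of the best surrogate is

$$m^{-\alpha(\kappa)/p+o(1)},\qquad \alpha(\kappa)=2+\frac4\pi\arctan\frac1{\sqrt\kappa}.$$

The condition number therefore changes the exponent, which always exceeds the value $2$ given by Lipschitz continuity. The lower bound holds with $n=O(m)$, for every predictive model and every training method. Both bounds rest on a sharp inequality that we also prove: for $1<s<3/2$, the best constant for the map $z\mapsto|z|$ in the $H^s(\mathbb R)$ seminorm is $\tan(\pi(2s-1)/4)$.

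## 1 Introduction

Many decisions are made by solving the same optimization problem repeatedly, with parameters predicted from features. An investor, for example, forecasts returns from a few market signals and then computes a mean-variance portfolio. Wang, Wilder, Perrault and Tambe [23] proposed to shrink such problems by writing the decision as $x=Py$, where $y$ is a short vector of meta-variables and $P$ is learned together with the predictor. They observe that the number $m$ of meta-variables trades generalization against representational power. Their analysis quantifies only the first of these.

Representational power limits every improvement of the method, because neither more data nor better training can produce a decision outside the span of $P$. Consider the portfolio problem, one of the three applications in [23], with a fixed covariance and returns that are linear in $p$ features. If short sales are allowed, the optimal portfolio is affine in the features, so $p+1$ meta-variables lose nothing. This is classical fund separation. If short sales are forbidden, assets enter and leave the portfolio as the features move, and each such event changes the demand for the other assets. The question is how much these interactions cost when the number of assets is unrestricted.

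We make three contributions, in the models specified in Section 2. First, we construct surrogates with regret $O(m^{-\alpha(\kappa)/p}\log^2m)$, where the constant depends only on $p$ and $\kappa$. Second, we construct instances with $n=O(m)$ showing that no linear surrogate improves this exponent. Third, we find the sharp constant for the absolute value map on $H^s(\mathbb R)$ for $1<s<3/2$. This constant determines the exponent: the inequality gives the upper bound, and its near-extremizers are the building blocks of the hard instances.

**Related work.** The generalization analysis of [23] builds on El Balghiti et al. [6] and keeps $P$ fixed. Sakaue and Oki [20] and Nguyen and Nguyen [17] bound the sample complexity of learning $P$ for linear and quadratic programs. These results compare a learned surrogate with the best one, whereas we bound the regret of the best one. Ye et al. [24] study subspaces that suffice for decisions with linear objectives.

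The closest results on approximation concern solution paths. With one parameter, $O(\varepsilon^{-1/2})$ stored solutions give accuracy $\varepsilon$ in broad classes of problems [7, 13], which corresponds to the exponent $2$. Dong et al. [5] obtain faster rates by assuming bounds on higher derivatives of the path, and the width estimates of Cohen and DeVore [4] assume a holomorphic solution map. Our solution maps have kinks, and their regularity is what has to be determined. When the Hessian is the identity, the coordinates of the orthant solution are ReLU ridge functions. Our limiting exponent $3$ agrees with the one for their widths [22]. We know of no earlier bound for these problems whose exponent depends on the condition number.

Bourdaud and Meyer [3] and Oswald [18] proved that $z\mapsto|z|$ is bounded on $H^s$ for $s<3/2$; see also [11, 21]. Musina and Nazarov [16] showed that for $1<s<3/2$ it strictly increases the seminorm of every function that changes sign. To our knowledge the sharp constant is new. Our proof uses the identity of [16], a classical Hardy inequality [9], and a Möbius change of variables in the spirit of Loss and Sloane [12]. Gaining regularity from an operator bound close to one is an idea from elliptic equations [15]. The two closed forms in this paper also occur in other problems: the tangent in Kato's work on dissipative operators [10], and the arctangent in the Hölder exponent of Piccinini and Spagnolo [19]. We use neither result.

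## 2 Problem Statement

Fix $p\ge1$ and $\kappa>1$. The features $\xi$ are uniform on $\Xi=[-1,1]^p$, and the decision problem is

$$\min_{x\in S}\ f(x,\theta(\xi)),\qquad f(x,\theta)=\tfrac12x^\top Qx-\theta^\top x. \tag{1}$$

The matrix $Q\in\mathbb R^{n\times n}$ is symmetric with spectrum in $[\kappa^{-1/2},\kappa^{1/2}]$. Every positive definite matrix of condition number at most $\kappa$ has this form after scaling. Vector norms are Euclidean and matrix norms are operator norms. We study two models.

* **Orthant model.** Here $S=\mathbb R^n_+$ and $\theta(\xi)=a+B\xi$, with $\|a\|,\|B\|\le1$. This describes long-only investment with a free cash position.
* **Simplex model.** Here $S=\{x\ge0:e^\top x=1\}$ with $e=\mathbf 1/\sqrt n$, and $\theta(\xi)=B\xi$ with $\|B\|\le1$. The portfolio weights are $x/\sqrt n$. The normalization says that the equal-weight portfolio has a risk penalty of order one and that the root mean square of the expected asset returns is $O(1)$.

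Let $x^*(\xi)$ solve (1). For $P\in\mathbb R^{n\times m}$, the surrogate has value $\mathrm{OPT}(\theta,P)=\min\{f(Py,\theta):Py\in S\}$, which is $+\infty$ if it is infeasible. Its regret is

$$\mathrm{Reg}(P)=\mathbb E_\xi\big[\mathrm{OPT}(\theta(\xi),P)-f(x^*(\xi),\theta(\xi))\big].$$

This definition gives the surrogate the correct parameter. Every feasible policy with values in the span of $P$ has excess cost at least $\mathrm{Reg}(P)$, whatever predictor it uses. Since $f$ is affine in $\theta$, the same holds when the true parameter is noisy with conditional mean $\theta(\xi)$.

## 3 Snapshot Surrogates

Let $X(\theta)$ minimize $f(\cdot,\theta)$ over $\mathbb R^n_+$. The vector $x=X(\theta)$ and its multiplier $w$ are characterized by the KKT conditions

$$w=Qx-\theta,\qquad x\ge0,\qquad w\ge0,\qquad x_iw_i=0\ \text{ for all }i. \tag{2}$$

The map $X$ is positively homogeneous, $\sqrt\kappa$-Lipschitz, and linear on each of finitely many polyhedral cones that cover $\mathbb R^n$.

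A natural surrogate uses optimal solutions as its columns, as is done in multiparametric programming [2] and reduced basis methods [8]. In the orthant model, cover $\Xi$ by cells of a cubical grid of side $h$, and let $G$ be the set of their corners. For $g\in G$, let $(x_g,w_g)$ solve (2) at $\theta(g)$. Write $g\sim g'$ if $g$ and $g'$ are corners of a common cell; sums over this relation run over ordered pairs. Let $\lambda_g(\xi)$ be the multilinear interpolation weights.

**Proposition 1.** *The interpolant $\tilde x(\xi)=\sum_g\lambda_g(\xi)x_g$ is feasible, and*

$$\frac1{2\sqrt\kappa}\int_\Xi\|\tilde x-x^*\|^2\,d\xi\ \le\ \int_\Xi\big[f(\tilde x,\theta)-f(x^*,\theta)\big]\,d\xi\ \le\ h^p\sum_{g\sim g'}x_g^\top w_{g'}.$$

Complementarity gives $x_g^\top w_{g'}+x_{g'}^\top w_g=-(x_g-x_{g'})^\top(w_g-w_{g'})=O(h^2)$, so the regret is $O(m^{-2/p})$. However, $x_g^\top w_{g'}$ involves only coordinates whose constraint changes status between $g$ and $g'$. A better rate requires showing that these coordinates carry little of the motion in a typical cell, however large $n$ is.

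## 4 Analysis of Surrogate Size

Our main result identifies the best possible exponent.

**Theorem 1.** *Let $p\ge1$, $\kappa>1$ and $\alpha=2+\frac4\pi\arctan\kappa^{-1/2}$. The following hold in both the orthant model and the simplex model.*

*(i) There is $C=C(p,\kappa)$ such that, for every $n$, every instance and every $m\ge2$, some entrywise nonnegative $P\in\mathbb R^{n\times m}$ satisfies*

$$\mathrm{Reg}(P)\le C\,m^{-\alpha/p}\log^2m.$$

*(ii) For every $\varepsilon>0$ there is $c=c(p,\kappa,\varepsilon)>0$ such that, for every $m\ge1$, there is an instance with $n\le m/c$ on which every $P\in\mathbb R^{n\times m}$ satisfies*

$$\mathrm{Reg}(P)\ge c\,m^{-(\alpha+\varepsilon)/p}.$$

The next three subsections present the steps of the proof: a sharp inequality for scalar functions, the regularity it gives to solutions, and the instances that show this regularity is optimal. Full proofs are in the appendix.

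### 4.1 Sharp Constant for the Absolute Value

Write $\hat z(\zeta)=\int e^{-i\zeta t}z(t)\,dt$. For real functions in $H^s(\mathbb R)$, set

$$\langle u,v\rangle_s=\frac1{2\pi}\int|\zeta|^{2s}\,\hat u(\zeta)\overline{\hat v(\zeta)}\,d\zeta,\qquad\|u\|_s^2=\langle u,u\rangle_s.$$

**Theorem 2.** *Let $1<s<3/2$ and $N_s=\tan\frac{\pi(2s-1)}4$. Every real $z\in H^s(\mathbb R)$ satisfies*

$$\big\||z|\big\|_s\le N_s\|z\|_s.$$

*The constant is sharp. More precisely, for every $N<N_s$ there is a nonnegative $u\in C_c^\infty(0,\infty)$ with $\|u+\check u\|_s>N\|u-\check u\|_s$, where $\check u(t)=u(-t)$.*

The constant rises from $1$ to $\infty$ as $s$ goes from $1$ to $3/2$. The theorem says that many sign changes are no worse than one.

### 4.2 Regularity of the Optimal Solution

Put $z=x-w$, so that $|z|=x+w$ coordinatewise. The standard reformulation of (2) as an absolute value equation [14] is

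$$z=W|z|+2(I+Q)^{-1}\theta,\qquad W=(I+Q)^{-1}(I-Q),\qquad\|W\|\le\rho:=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}. \tag{3}$$

Taking absolute values multiplies the $H^s$ seminorm by at most $N_s$, and applying $W$ multiplies it by at most $\rho$. Neither factor depends on $n$. By the addition formula for the tangent,

$$\rho N_{s_*}=1\qquad\text{for }s_*=\alpha/2\in(1,\tfrac32).$$

Below this threshold, the equation controls the quantity that appears in Proposition 1.

**Proposition 2.** *Let $(1+s_*)/2\le s<s_*$, and let $(x(t),w(t))$ solve (2) at $\theta=\theta_0+t\theta_1$. Then*

$$\int_{-2}^2\!\int_{-2}^2\frac{x(t)^\top w(t')}{|t-t'|^{1+2s}}\,dt\,dt'\le C(\kappa)\,\frac{\|\theta_0\|^2+\|\theta_1\|^2}{(s_*-s)^2}.$$

Choosing the position and mesh of the grid at random then gives Theorem 1(i) for the orthant. For the simplex, we treat the budget multiplier as an extra feature and use homogeneity to remove one dimension again.

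### 4.3 Optimality of the Exponent

For $s>s_*$, Theorem 2 provides a profile whose absolute value gains more than $W$ must lose. We use all translates, orientations and high-frequency dilates of this profile as the coordinates of $z(\xi)$, and add ReLU coordinates to supply the low frequencies. Modulo affine functions of $\xi$, the vector $z$ is then the image of $|z|$ under a linear map of norm less than $\rho$. In other words, $z$ solves an equation of the form (3). Its variation is spread over many orthogonal directions, and every $m$-dimensional subspace misses the solution by $\Omega(m^{-2s/p})$ in mean square.

Two steps turn this into a quadratic program. Spectral sparsification [1] reduces the number of coordinates to $O(m)$. Duplicating each coordinate, with $x$ and $w$ exchanged, makes the linear map symmetric. This proves Theorem 1(ii) for the orthant, and an exact embedding transfers it to the simplex.

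## 5 Discussion

By Theorem 1, the number of meta-variables needed to guarantee regret $\delta$ is $\delta^{-p/\alpha(\kappa)+o(1)}$. Some values of the exponent are:

| $\kappa$ | $\to1$ | $3$ | $10$ | $100$ | $\to\infty$ |
|---|---|---|---|---|---|
| $\alpha(\kappa)$ | $3$ | $8/3$ | $\approx2.39$ | $\approx2.13$ | $2$ |

In these models, a surrogate of fixed accuracy need not grow with the number of assets. It is also enough to solve at most $m$ quadratic programs on random grids: optimizing $P$ may help on a particular instance, but it cannot improve the worst-case exponent. The upper bound extends to any feature density bounded on $\Xi$, with the bound on the density entering the constant.

The results have several limits. The two bounds leave a factor $m^{o(1)}$ undetermined, and the constants depend on $p$. The hard instances require $m/n$ to be a sufficiently small constant, so they need not cover the ratio $1/10$ used in the experiments of [23]. Those experiments also use a nonlinear predictor and a covariance that varies over time. Finally, our upper bound for the simplex uses both the normalization of Section 2 and the absence of an intercept.

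## 6 Conclusion

We have found the worst-case regret exponent of linear surrogates for long-only quadratic programs with a fixed Hessian and linearly parameterized returns. The exponent is twice the Sobolev order at which the roughness created by the sign constraints balances the contraction provided by the Hessian. It remains open to find the exact lower-order factor, and to determine the exponent under two-sided bounds on the variables.

# Appendix

Throughout, $c$ and $C$ denote positive constants that may change from line to line. They never depend on $m$, $n$ or the grid.

## A Regret of Snapshot Surrogates

If $(x,w)$ solves (2), then expanding $f$ around $x$ gives, for every $x'\in\mathbb R^n$,

$$f(x',\theta)-f(x,\theta)=\tfrac12(x'-x)^\top Q(x'-x)+w^\top x'. \tag{4}$$

**Proof of Proposition 1.** The weights are nonnegative, so $\tilde x\ge0$, and (4) gives the first inequality. The weights reproduce affine functions, so $\tilde w:=\sum_g\lambda_gw_g\ge0$ equals $Q\tilde x-\theta(\xi)$, the gradient of $f$ at $\tilde x$. By convexity,

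$$f(\tilde x,\theta)-f(x^*,\theta)\le\tilde w^\top(\tilde x-x^*)\le\tilde w^\top\tilde x=\sum_{g\sim g'}\lambda_g\lambda_{g'}\,x_g^\top w_{g'}.$$

Integrate and use $\int_\Xi\lambda_g\lambda_{g'}\le\int_\Xi\lambda_g\le h^p$. ∎

## B Sharp Constant for the Absolute Value

Fix $1<s<3/2$, and define

$$\gamma=\sin\pi(s-1),\qquad c_s=\frac{\gamma\,\Gamma(2s+1)}\pi,\qquad H_s=\frac{\Gamma(s+\frac12)^2}\pi,$$

$$K_s=\int_0^\infty\frac{y^{s-1/2}}{(1+y)^{1+2s}}\,dy=\frac{\Gamma(s+\frac12)^2}{\Gamma(2s+1)}.$$

These constants satisfy

$$c_sK_s=\gamma H_s,\qquad N_s^2=\frac{1+\gamma}{1-\gamma}. \tag{5}$$

A continuous, compactly supported function made of finitely many smooth pieces has Fourier transform $O(\zeta^{-2})$, so it belongs to $H^s$.

The first lemma is the identity of Musina and Nazarov [16]. We include a short proof that also fixes the constant.

**Lemma 1.** *If $u,v\in H^s(\mathbb R)$ are nonnegative and $uv=0$, then*

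$$\langle u,v\rangle_s=c_s\iint\frac{u(t)v(t')}{|t-t'|^{1+2s}}\,dt\,dt'\ \ge0.$$

*Proof.* The Mellin transform of the cosine and the reflection formula give

$$\int_{\mathbb R}\frac{\cos\zeta h-1+\zeta^2h^2/2}{|h|^{1+2s}}\,dh=2\Gamma(-2s)\cos(\pi s)\,|\zeta|^{2s}=\frac{|\zeta|^{2s}}{c_s}.$$

The integrand is nonnegative, so we may insert this formula into $\langle u,v\rangle_s$ and exchange the integrals. By Plancherel's theorem, the three terms of the numerator become

$$\tfrac12\int u(t)\big(v(t+h)+v(t-h)\big)\,dt-\int uv+\tfrac{h^2}2\int u'v'.$$

The last two integrals vanish, because the derivative of an $H^1$ function is zero almost everywhere on its zero set. ∎

**Lemma 2.** *Let $\psi\in C_c^\infty(\mathbb R)$ be real. Let $u(t)=t^{s-1/2}\psi(\log t)$ for $t>0$, and $u(t)=0$ otherwise. Then*

$$\|u\|_s^2=\frac1{2\pi}\int|M(y)|^2|\hat\psi(y)|^2\,dy,\qquad M(y)=\frac{\Gamma(s+\frac12+iy)}{\Gamma(\frac12+iy)}. \tag{6}$$

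*In particular, the Hardy inequality $\|u\|_s^2\ge H_s\int_0^\infty u^2t^{-2s}\,dt$ holds.*

*Proof.* Consider the Riemann–Liouville derivative

$$D^su(t)=\frac1{\Gamma(2-s)}\frac{d^2}{dt^2}\int_0^t(t-t')^{1-s}u(t')\,dt',$$

extended by zero to $t\le0$. Its Fourier transform is $(i\zeta)^s\hat u$, so $\|D^su\|_{L^2}=\|u\|_s$. The beta integral gives $D^st^{s-1/2+iy}=M(y)t^{-1/2+iy}$. Apply $D^s$ under the integral in

$$u(t)=\frac1{2\pi}\int\hat\psi(y)\,t^{s-1/2+iy}\,dy.$$

This is allowed because $\hat\psi$ decays rapidly and $M$ grows polynomially. Plancherel's theorem in the variable $\log t$ then yields (6). Finally,

$$\frac1{M(y)}=\frac1{\Gamma(s)}\int_0^1t^{-1/2+iy}(1-t)^{s-1}\,dt,$$

so $|M(y)|^2\ge M(0)^2=H_s$. Since $\int\psi^2=\int_0^\infty u^2t^{-2s}\,dt$, the Hardy inequality follows. ∎

For an interval $I=(t_0,t_1)$ and any $t\in\mathbb R$, let

$$r_I(t)=\frac{|t-t_0|\,|t-t_1|}{t_1-t_0}.$$

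**Lemma 3.** *Let $I$ be a bounded open interval.*

*(a) If $u\in H^s(\mathbb R)$ is real and vanishes outside $I$, then $\|u\|_s^2\ge H_s\int_Iu^2r_I^{-2s}$.*

*(b) For $t\in I$, we have $\int_{\mathbb R\setminus I}r_I(t')^{s-1/2}|t-t'|^{-1-2s}\,dt'=K_s\,r_I(t)^{-s-1/2}$.*

*(c) If $J$ is a bounded open interval disjoint from $I$, then $r_J\le r_I$ on $J$.*

*Proof.* By translation and scaling, take $I=(0,1)$. The map $\phi(y)=y/(1+y)$ sends $(0,\infty)$ onto $I$, and sends $(-\infty,0)\setminus\{-1\}$ onto $\mathbb R\setminus\bar I$. It satisfies

$$|\phi(y)-\phi(y')|^2=\phi'(y)\phi'(y')|y-y'|^2,\qquad r_I(\phi(y))=|y|\,\phi'(y). \tag{7}$$

(a) First let $u\in C_c^\infty(I)$. For complex $\sigma$, define $u_\sigma=(\phi')^{1/2-\sigma}\,(u\circ\phi)\in C_c^\infty(0,\infty)$ and

$$F_\sigma(v)=\frac1{2\pi}\int|\zeta|^{2\sigma}\hat v(\zeta)\hat v(-\zeta)\,d\zeta.$$

For real $\sigma\in(-1/2,0)$, the Riesz potential formula shows that $F_\sigma(v)$ is a constant multiple of $\iint v(t)v(t')|t-t'|^{-1-2\sigma}$. For these $\sigma$, (7) gives $F_\sigma(u)=F_\sigma(u_\sigma)$. Both sides are holomorphic on $\operatorname{Re}\sigma>-1/2$, so the equality also holds at $\sigma=s$. Lemma 2 and (7) now give

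$$\|u\|_s^2=\|u_s\|_s^2\ge H_s\int_0^\infty u_s^2\,y^{-2s}\,dy=H_s\int_Iu^2r_I^{-2s}.$$

A general $u$ is an $H^s$ limit of functions in $C_c^\infty(I)$, obtained by shrinking its support toward the midpoint and mollifying. Fatou's lemma completes the proof.

(b) Substitute $t=\phi(y)$ and $t'=\phi(-y')$ with $y,y'>0$. By (7), the integral equals

$$\phi'(y)^{-s-1/2}\int_0^\infty\frac{(y')^{s-1/2}}{(y+y')^{1+2s}}\,dy'=K_s\big(y\,\phi'(y)\big)^{-s-1/2}.$$

(c) For $t\in J$, we have $r_J(t)\le\operatorname{dist}(t,\partial J)\le\operatorname{dist}(t,I)\le r_I(t)$. ∎

**Proof of Theorem 2.** Suppose first that $z$ is continuous, compactly supported and piecewise polynomial with finitely many pieces. Then $\{z\ne0\}$ has finitely many components $I_j$. Put $u=z_+$, $v=z_-$ and $u_j=|z|\mathbf 1_{I_j}$, and let $r=r_{I_j}$ on $I_j$. For $t\in\{u>0\}$ and $t'\in\{v>0\}$,

$$2u(t)v(t')\le u(t)^2\Big(\frac{r(t')}{r(t)}\Big)^{s-1/2}+v(t')^2\Big(\frac{r(t)}{r(t')}\Big)^{s-1/2}.$$

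Multiply by $c_s|t-t'|^{-1-2s}$ and integrate over these pairs. In the first term, if $t\in I_j$ then $t'$ lies in another component. Lemma 3(c) bounds $r(t')$ by $r_{I_j}(t')$, and Lemma 3(b) then bounds the integral in $t'$. The second term is symmetric. By Lemma 1, Lemma 3(a) and (5),

$$2\langle u,v\rangle_s\le c_sK_s\sum_j\int_{I_j}u_j^2\,r^{-2s}\le\gamma\sum_j\|u_j\|_s^2\le\gamma\big(\|u\|_s^2+\|v\|_s^2\big).$$

The last step uses $\langle u_j,u_k\rangle_s\ge0$, again from Lemma 1. It follows that

$$\|u+v\|_s^2\le(1+\gamma)\big(\|u\|_s^2+\|v\|_s^2\big)\le\frac{1+\gamma}{1-\gamma}\,\|u-v\|_s^2,$$

which is the desired inequality.

Such functions $z$ are dense in $H^s$, since the cubic Hermite interpolants of a test function converge to it in $H^2$. If $z_k\to z$ in $H^s$, then $|z_k|\to|z|$ in $L^2$. Fatou's lemma on the Fourier side therefore extends the inequality to all real $z\in H^s$.

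For sharpness, fix a nonnegative $\psi\in C_c^\infty(\mathbb R)$ with $\int\psi^2=1$. Put $\psi_L(y)=L^{-1/2}\psi(y/L)$ and $u_L(t)=t^{s-1/2}\psi_L(\log t)$ for $t>0$, extended by zero. As $L\to\infty$, (6) and dominated convergence give $\|u_L\|_s^2\to H_s$. By Lemma 1,

$$\langle u_L,\check u_L\rangle_s=c_s\iint\frac{\psi_L(y)\psi_L(y')}{\big(2\cosh\frac{y-y'}2\big)^{1+2s}}\,dy\,dy'\ \longrightarrow\ c_s\int\frac{dy}{(2\cosh\frac y2)^{1+2s}}=c_sK_s=\gamma H_s.$$

Hence $\|u_L+\check u_L\|_s^2/\|u_L-\check u_L\|_s^2\to N_s^2$. ∎

## C Regularity and the Upper Bound

In this section, constants depend only on $p$ and $\kappa$.

**Proof of Proposition 2.** Fix a nonnegative $\chi\in C_c^\infty(\mathbb R)$ equal to $1$ on $[-2,2]$. Let $z=\chi\,(x-w)$, so that $|z|=\chi\,(x+w)$. The functions $x$ and $w$ are continuous with finitely many affine pieces, so all coordinates of $\chi x$ and $\chi w$ lie in $H^s$. For vector functions, sum $\langle\cdot,\cdot\rangle_s$ over the coordinates. A constant matrix then multiplies the seminorm by at most its operator norm.

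Multiplying (3) by $\chi$ and applying Theorem 2 to each coordinate gives

$$\big\||z|\big\|_s\le N_s\|z\|_s\le\rho N_s\big\||z|\big\|_s+2N_s\|\chi\theta\|_s.$$

We have $N_s\le1/\rho$ and $1-\rho N_s=\rho(N_{s_*}-N_s)\ge\rho(s_*-s)$. Therefore

$$4\langle\chi x,\chi w\rangle_s\le\big\||z|\big\|_s^2\le C\,\frac{\|\theta_0\|^2+\|\theta_1\|^2}{(s_*-s)^2}.$$

Apply Lemma 1 to each coordinate, restrict the nonnegative integrand to $[-2,2]^2$, and note that $c_s$ is bounded below on the stated range of $s$. ∎

Write $\Delta_m=m^{-\alpha/p}\log^2m$. In proving Theorem 1(i), we may assume that $m$ exceeds any given constant. Indeed, the decision $0$ has bounded regret in the orthant model, and the decision $e$ has bounded regret in the simplex model. Unused columns of $P$ are set to zero.

**Proof of Theorem 1(i), orthant model.** Let $(x(\xi),w(\xi))$ solve (2) at $a+B\xi$, for all $\xi\in\mathbb R^p$. For $v\in\{-1,0,1\}^p$ and $0<h\le1$, define

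$$D_v(h)=\int_{2\Xi}x(\xi)^\top w(\xi+hv)\,d\xi.$$

For every $t\in[0,1]$ we have $2\Xi\subset3\Xi+tv$. Since the integrand is nonnegative,

$$D_v(h)\le\int_{3\Xi}x(\xi+tv)^\top w\big(\xi+(t+h)v\big)\,d\xi.$$

Multiply by $h^{-1-2s}$ and integrate over $t,h\in[0,1]$. For each $\xi$, apply Proposition 2 to the line $t\mapsto\theta(\xi+tv)$. This gives

$$\int_0^1D_v(h)\,h^{-1-2s}\,dh\le C(s_*-s)^{-2}. \tag{8}$$

Let $h_0=5m^{-1/p}\le1/2$. Draw $h$ uniformly from $[h_0,2h_0]$, and shift the lattice $h\mathbb Z^p$ by a uniform vector in $[0,h)^p$. The cells that meet $\Xi$ have their corners in $2\Xi$, so there are at most $(4/h+1)^p\le m$ corners. Let the columns of $P$ be the solutions at these corners.

By Proposition 1, the average of $\mathrm{Reg}(P)$ over the shift is at most $\sum_vD_v(h)$. By (8), the average of this sum over $h$ is at most $Ch_0^{2s}(s_*-s)^{-2}$. Taking $s=s_*-1/\log m$ gives $C\Delta_m$. ∎

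**Proof of Theorem 1(i), simplex model.** Let

$$r_P(\theta)=\min\{f(x,\theta):x\in\operatorname{span}P,\ x\ge0\}-f(X(\theta),\theta)$$

be the regret without the budget constraint. It is continuous, nonnegative and positively homogeneous of degree two. It does not increase when columns are added to $P$.

*Construction.* Put $\vartheta(\xi,\tau)=B\xi+\tau e$. On each of the $2p+2$ facets of $[-1,1]^{p+1}$, the map $\vartheta/2$ defines an orthant instance with $p$ features. Apply the orthant result to each facet with $\lfloor(m-1)/(2p+2)\rfloor$ columns. Let $P$ consist of all these columns together with $e$. By homogeneity, for any fixed $R$,

$$\int_{[-R,R]^{p+1}}r_P(\vartheta(\xi,\tau))\,d\xi\,d\tau\le C_R\,\Delta_m. \tag{9}$$

*Restoring the budget.* For $\xi\in\Xi$, the KKT conditions give $x^*=x^*(\xi)=X(\vartheta(\xi,\tau(\xi)))$, where $\tau(\xi)=x^{*\top}Qx^*-(B\xi)^\top x^*$. The inequality $f(x^*,B\xi)\le f(e,B\xi)$ shows that $\|x^*\|\le C$, and so $|\tau(\xi)|\le C$. We claim that

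$$\mathrm{OPT}(B\xi,P)-f(x^*,B\xi)\le C\,r,\qquad r:=r_P(\vartheta(\xi,\tau(\xi))). \tag{10}$$

If $2\sqrt\kappa\,r>1/4$, the feasible column $e$ proves this. Otherwise let $x'$ attain the minimum defining $r$, and let $w$ be the multiplier of $x^*$ in (2). By (4),

$$\|x'-x^*\|^2\le2\sqrt\kappa\,r\le\tfrac14,\qquad w^\top x'\le r.$$

Thus $|e^\top x'-1|\le\|x'-x^*\|\le1/2$. The point $x''=x'/e^\top x'$ lies in $S\cap\operatorname{span}P$ and satisfies $\|x''-x^*\|^2\le Cr$ and $w^\top x''\le2r$. On $S$, the objectives with parameters $B\xi$ and $\vartheta(\xi,\tau(\xi))$ differ by a constant. Hence (4) proves (10).

*Integration.* For $\beta\in[1,2]$, multiplying $(\xi,\tau(\xi))$ by $\beta$ can only increase $r$. Average (10) over $\beta$ and substitute $\xi'=\beta\xi$ to get

$$\mathrm{Reg}(P)\le C\int_1^2\!\int_{\beta\Xi}r_P\big(\vartheta(\xi',\beta\,\tau(\xi'/\beta))\big)\,d\xi'\,d\beta.$$

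Fix $\xi'$ and consider the map $\beta\mapsto\tau'=\beta\,\tau(\xi'/\beta)$, whose values are bounded by a constant. By homogeneity of $X$, it has the left inverse $\tau'\mapsto e^\top X(\vartheta(\xi',\tau'))$, which is $\sqrt\kappa$-Lipschitz. The image of Lebesgue measure under $\beta\mapsto\tau'$ therefore has density at most $\sqrt\kappa$. So the double integral is at most $\sqrt\kappa$ times the left side of (9), for a constant $R$. ∎

## D Construction of the Hard Instances

In either model, strong convexity and first-order optimality give

$$\mathrm{Reg}(P)\ge\frac1{2\sqrt\kappa}\,\mathbb E_\xi\operatorname{dist}(x^*(\xi),\operatorname{span}P)^2. \tag{11}$$

We bound the right side from below. Fix $s$ with $s_*<s<\min\{3/2,\ s_*+\varepsilon/2\}$. Constants may now also depend on $s$. Since $\rho N_s>1$, Theorem 2 gives a nonnegative $u\in C_c^\infty(0,\infty)$ and a number $0<\rho_0<\rho$ such that

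$$\|u-\check u\|_s<\rho_0\|u+\check u\|_s. \tag{12}$$

### D.1 A continuum of coordinates

Let $\Omega$ be the disjoint union of two measure spaces. For $\xi\in\Xi$, define functions $x(\xi)$ and $w(\xi)$ on $\Omega$ as follows.

* The space $\Omega_1=\{(k,b)\in\mathbb R^p\times\mathbb R:\|k\|\ge1\}$ has measure $\|k\|^{-p-2s}dk\,db$. On it, $x(\xi)=u(k^\top\xi-b)$ and $w(\xi)=u(b-k^\top\xi)$.
* The space $\Omega_2=\mathbb S^{p-1}\times[-\sqrt p,\sqrt p]$ has measure $A\,d\omega\,db$. Here $d\omega$ is surface measure (counting measure if $p=1$), and $A$ is a constant chosen below. On it, $x(\xi)=(\omega^\top\xi-b)_+$ and $w(\xi)=(b-\omega^\top\xi)_+$.

The functions $x(\xi)$ and $w(\xi)$ are nonnegative, and their product vanishes everywhere. Since $s>1$, both define bounded Lipschitz maps from $\Xi$ to $L^2(\Omega)$.

Call a finite signed measure $\mu$ on $\Xi$ *balanced* if it integrates every affine function to zero. Write $x[\mu]=\int x(\xi)\,d\mu(\xi)$, and similarly for $w$.

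**Lemma 4.** *For a suitable $A$, the following hold for all balanced $\mu$ and all $\xi,\xi'\in\Xi$. Norms and inner products of functions are those of $L^2(\Omega)$.*

*(a) $\|x[\mu]-w[\mu]\|\le\rho_0\|x[\mu]+w[\mu]\|$.*

*(b) $\|x[\mu]\|^2=\int_{\mathbb R^p}|\hat\mu(\zeta)|^2\,\Sigma(\zeta)\,d\zeta$, for a function $\Sigma$ satisfying*

$$c\,(1+\|\zeta\|)^{-p-2s}\le\Sigma(\zeta)\le C\big(\|\zeta\|^{-p-2s}+\|\zeta\|^{-p-3}\big).$$

*(c) $\langle x(\xi),w(\xi')\rangle\le C\|\xi-\xi'\|^{2s}$.*

*Proof.* For real $U\in C_c^\infty(\mathbb R)$, let $E_U(R)=\frac1{2\pi}\int_{-R}^R|r|^{2s}|\hat U(r)|^2dr$, which increases to $\|U\|_s^2$. Apply Plancherel's theorem in $b$, and then substitute $\zeta=rk$. This gives

$$\int_{\Omega_1}\Big(\int U(k^\top\xi-b)\,d\mu(\xi)\Big)^2=\int|\hat\mu(\zeta)|^2\,\|\zeta\|^{-p-2s}E_U(\|\zeta\|)\,d\zeta. \tag{13}$$

On $\Omega_2$, the difference $x(\xi)-w(\xi)$ is affine in $\xi$, so $x[\mu]=w[\mu]$. For fixed $\omega$, the function $b\mapsto\int(\omega^\top\xi-b)_+\,d\mu$ vanishes for $|b|\ge\sqrt p$, because $\mu$ is balanced. Its second derivative is the image of $\mu$ under $\xi\mapsto\omega^\top\xi$. Plancherel's theorem and polar coordinates give

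$$\int_{\Omega_2}x[\mu]^2=\frac A{2\pi}\iint r^{-4}|\hat\mu(r\omega)|^2\,dr\,d\omega=\frac A\pi\int|\hat\mu(\zeta)|^2\,\|\zeta\|^{-p-3}\,d\zeta. \tag{14}$$

By (13) and (14), part (a) follows if, for every $R>0$,

$$E_{u-\check u}(R)\le\rho_0^2\Big(E_{u+\check u}(R)+\frac{4A}\pi R^{2s-3}\Big).$$

The left side is at most $\|u-\check u\|_s^2$. By (12), the first term on the right exceeds this for all $R$ beyond some $R_0$. Since $2s<3$, the second term exceeds it for all $R\le R_0$ once $A$ is large enough. Fix such an $A$.

Part (b) holds with

$$\Sigma(\zeta)=\|\zeta\|^{-p-2s}E_u(\|\zeta\|)+\frac A\pi\|\zeta\|^{-p-3}.$$

The first term gives the lower bound for large $\zeta$, and the second gives it for bounded $\zeta$.

For (c), the contribution of $\Omega_1$ is

$$\int_{\|k\|\ge1}(u*u)\big(k^\top(\xi-\xi')\big)\,\|k\|^{-p-2s}\,dk.$$

The function $u*u$ is bounded and vanishes near zero. So only $\|k\|\ge c/\|\xi-\xi'\|$ contributes, and the integral is at most $C\|\xi-\xi'\|^{2s}$. The contribution of $\Omega_2$ is at most $C\|\xi-\xi'\|^3$, which obeys the same bound on $\Xi$. ∎

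**Lemma 5.** *There is $c_1>0$ such that, for all $m\ge1$, every subspace $L\subset L^2(\Omega)$ of dimension at most $m$ satisfies*

$$\Big(\int_\Xi\operatorname{dist}(x(\xi),L)^2\,d\xi\Big)^{1/2}\ge c_1m^{-s/p}.$$

*Proof.* Let $J=\lceil(2m)^{1/p}\rceil$, and split $\Xi$ into $J^p$ equal cubes. Fix a nonzero function in $C_c^\infty((-1,1)^p)$ that is orthogonal to all affine functions. Place a rescaled copy of it in each cube, and let $F$ be the span of these copies.

Each $\varphi\in F$ is the density of a balanced measure, and $\|\nabla\varphi\|_{L^2}\le CJ\|\varphi\|_{L^2}$. By Markov's inequality, at least half of the mass of $|\hat\varphi|^2$ lies in $\|\zeta\|\le2CJ$. Lemma 4(b) therefore gives

$$\|x[\varphi]\|^2\ge cJ^{-p-2s}\|\varphi\|_{L^2}^2.$$

The functions $\varphi\in F$ with $x[\varphi]\perp L$ form a subspace of dimension at least $J^p-m\ge J^p/2$. Let $(\varphi_j)$ be an orthonormal basis of this subspace, and let $\Pi$ be the orthogonal projection onto $L^\perp$. By Bessel's inequality,

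$$\int_\Xi\|\Pi x(\xi)\|^2\,d\xi\ge\sum_j\|\Pi x[\varphi_j]\|^2=\sum_j\|x[\varphi_j]\|^2\ge cJ^{-2s}.\qquad∎$$

### D.2 A quadratic program with $O(m)$ variables

We use the theorem of Batson, Spielman and Srivastava [1, Theorem 3.1]. Suppose finitely many vectors $v_i\in\mathbb R^D$ satisfy $\sum_iv_iv_i^\top=I$, and let $d>1$ be an integer. Then there are weights $\nu_i\ge0$, at most $dD$ of them nonzero, such that

$$I\preceq\sum_i\nu_iv_iv_i^\top\preceq\Big(\frac{\sqrt d+1}{\sqrt d-1}\Big)^2I.$$

**Proof of Theorem 1(ii), orthant model.** Divide $\Xi$ into equal cells of side $h=2/\lceil C_1m^{1/p}\rceil$, and let $G$ be the set of their corners. The constant $C_1\ge2$ will be chosen last, and the constants that appear before that choice do not depend on it. Note that $|G|\le Ch^{-p}$.

*Step 1: interpolation.* Let $\bar x(\xi)=\sum_g\lambda_g(\xi)x(g)$. The measure $\mu=\delta_\xi-\sum_g\lambda_g(\xi)\delta_g$ is balanced, has total variation at most $2$, and is supported in one cell. Hence $|\hat\mu(\zeta)|\le C\min\{1,h^2\|\zeta\|^2\}$. Lemma 4(b) gives

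$$\|x(\xi)-\bar x(\xi)\|^2\le C(h^{2s}+h^3)\le Ch^{2s}. \tag{15}$$

*Step 2: sparsification.* Define the function

$$q=\Big(\sum_{g\sim g'}x(g)\,w(g')\Big)^{1/2}$$

pointwise on $\Omega$. By Lemma 4(c), $\|q\|^2\le Ch^{2s-p}$. Let $V\subset L^2(\Omega)$ be spanned by $q$ and by all $x(g)$ and $w(g)$ with $g\in G$. Discard a null set of $\Omega$ so that every linear relation among these finitely many functions holds pointwise.

Let $v(o)$ list the values at $o\in\Omega$ of an orthonormal basis of $V$, so that $\int_\Omega vv^\top=I$. This integral lies in the closed convex cone generated by the matrices $v(o)v(o)^\top$. Finite positive combinations of them therefore approximate $I$ arbitrarily well. Normalize such a combination and apply [1] with a large constant $d$. We obtain $n_0\le C|G|$ points $o_i$ and positive weights $\nu_i$ such that the map $\Lambda\varphi=(\sqrt{\nu_i}\,\varphi(o_i))_{i\le n_0}$ satisfies

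$$\|\varphi\|\le\|\Lambda\varphi\|\le\frac\rho{\rho_0}\|\varphi\|\qquad\text{for all }\varphi\in V. \tag{16}$$

*Step 3: the Hessian.* By (16) and Lemma 4(a), every balanced $\mu$ supported on $G$ satisfies

$$\|\Lambda(x[\mu]-w[\mu])\|\le\rho\,\|\Lambda(x[\mu]+w[\mu])\|.$$

So $\Lambda(x[\mu]+w[\mu])\mapsto\Lambda(x[\mu]-w[\mu])$ is a well-defined linear map of norm at most $\rho$ on a subspace of $\mathbb R^{n_0}$. Extend it by zero on the orthogonal complement, and call the resulting matrix $T$.

Put $n=2n_0$, and define $W$ on $\mathbb R^n$ by

$$W(y,y)=(Ty,-Ty),\qquad W(y,-y)=(T^\top y,T^\top y)\qquad(y\in\mathbb R^{n_0}).$$

This matrix is symmetric and has norm at most $\rho$. Hence $Q=(I+W)^{-1}(I-W)$ is symmetric with spectrum in $[\kappa^{-1/2},\kappa^{1/2}]$.

*Step 4: the linear term.* For $g\in G$, define

$$x_g=(\Lambda x(g),\Lambda w(g)),\qquad w_g=(\Lambda w(g),\Lambda x(g)).$$

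These vectors are nonnegative and complementary, with norms at most $C$. For a balanced $\mu$ on $G$, write $x_\mu=\sum_g\mu(g)x_g$ and $w_\mu=\sum_g\mu(g)w_g$. By Step 3, $W(x_\mu+w_\mu)=x_\mu-w_\mu$, which is equivalent to $Qx_\mu=w_\mu$.

Thus every balanced measure on $G$ annihilates the function $g\mapsto Qx_g-w_g$. By linear duality, this function is the restriction to $G$ of an affine map $\theta(\xi)=a+B\xi$. It is bounded by $C$ at the corners of $\Xi$, hence on all of $\Xi$, and so $\|a\|,\|B\|\le C$. By construction, $(x_g,w_g)$ solves (2) at $\theta(g)$.

*Step 5: the lower bound.* Let $x^*(\xi)=X(\theta(\xi))$ and $\tilde x=\sum_g\lambda_gx_g$. The proof of Proposition 1 does not use the bounds on $a$ and $B$, so it applies here. With (16), it gives

$$\int_\Xi\|x^*-\tilde x\|^2\le Ch^p\sum_{g\sim g'}x_g^\top w_{g'}=2Ch^p\|\Lambda q\|^2\le C'h^{2s}. \tag{17}$$

Let $L\subset\mathbb R^n$ have dimension at most $m$. Project it onto the first $n_0$ coordinates, and then orthogonally onto $\Lambda V$. The image is $\Lambda L'$ for a subspace $L'\subset V$ of dimension at most $m$. The first block of $\tilde x(\xi)$ is $\Lambda\bar x(\xi)$, so (16) gives

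$$\operatorname{dist}(\tilde x(\xi),L)\ge\operatorname{dist}(\Lambda\bar x(\xi),\Lambda L')\ge\operatorname{dist}(\bar x(\xi),L').$$

Combine this with (15), (17), Lemma 5 and the triangle inequality in $L^2(\Xi)$. For $C_1$ large enough,

$$\Big(\int_\Xi\operatorname{dist}(x^*(\xi),L)^2\,d\xi\Big)^{1/2}\ge c_1m^{-s/p}-Ch^s\ge\tfrac12c_1m^{-s/p}.$$

With this choice of $C_1$, we have $n=O(m)$. Finally, divide $\theta$ by a constant so that $\|a\|,\|B\|\le1$. This divides $x^*$ by the same constant. The resulting instance satisfies

$$\int_\Xi\operatorname{dist}(x^*(\xi),L)^2\,d\xi\ge c\,m^{-(\alpha+\varepsilon)/p}\qquad\text{whenever }\dim L\le m, \tag{18}$$

and (11) completes the proof. ∎

### D.3 Adding the budget constraint

**Proof of Theorem 1(ii), simplex model.** Choose $\kappa_1\in(1,\kappa)$ with $\alpha(\kappa_1)\le\alpha(\kappa)+\varepsilon/2$. Take the orthant instance $(Q_1,a,B_1)$ constructed above for $\kappa_1$ and $\varepsilon/2$. It has dimension $n_1=O(m)$. Write $(x_1(\eta),w_1(\eta))$ for its KKT pair at $\eta\in\Xi$. The map $x_1$ is bounded and Lipschitz, with constants depending only on $p$ and $\kappa$.

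Let $\ell$ be a large constant integer, and set $n=\ell n_1$, $\delta=\ell^{-1/2}$ and $\nu=\sqrt{1-\delta^2}$. Then $e=(\delta e_1,\nu e_0)$, where $e_1\in\mathbb R^{n_1}$ and $e_0\in\mathbb R^{n-n_1}$ are the normalized all-ones vectors. Define

$$d=\frac\delta\nu(e_1-a),\qquad Q=\begin{pmatrix}Q_1+dd^\top&de_0^\top\\e_0d^\top&I\end{pmatrix},\qquad B=\begin{pmatrix}2\delta B_1\\0\end{pmatrix}.$$

The matrix $Q$ is within $O(\delta)$ of $\operatorname{diag}(Q_1,I)$. For large $\ell$, its spectrum therefore lies in $[\kappa^{-1/2},\kappa^{1/2}]$, and $\|B\|\le1$. Put

$$z(\eta)=\Big(\delta x_1(\eta),\ \big(\nu-\delta d^\top x_1(\eta)\big)e_0\Big),$$

which is nonnegative for large $\ell$. Direct multiplication gives

$$Qz(\eta)-\tfrac12B\eta-e=(\delta w_1(\eta),0),\qquad\beta(\eta):=e^\top z(\eta)=\nu^2+\delta^2a^\top x_1(\eta).$$

Both $|\beta-1|$ and the Lipschitz constant of $\beta$ are $O(\delta^2)$, so we may assume $1/2\le\beta\le2$. Dividing the first identity by $\beta(\eta)$ shows that $z(\eta)/\beta(\eta)$ satisfies the KKT conditions of the simplex problem at the feature vector

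$$\Psi(\eta)=\frac{\eta}{2\beta(\eta)},$$

with budget multiplier $1/\beta(\eta)$. Hence $x^*(\Psi(\eta))=z(\eta)/\beta(\eta)$.

The map $\Psi$ sends $\Xi$ into $\Xi$. For large $\ell$, it differs from $\eta\mapsto\eta/2$ by a $\frac14$-Lipschitz map. It is therefore injective, and its Jacobian determinant is at least $4^{-p}$ in absolute value almost everywhere.

Let $L\subset\mathbb R^n$ have dimension at most $m$, and let $L_1$ be its projection onto the first $n_1$ coordinates. Changing variables and applying (18),

$$\int_\Xi\operatorname{dist}(x^*(\xi),L)^2\,d\xi\ \ge\ 4^{-p}\,\frac{\delta^2}4\int_\Xi\operatorname{dist}(x_1(\eta),L_1)^2\,d\eta\ \ge\ c\,m^{-(\alpha(\kappa)+\varepsilon)/p}.$$

Since $\ell$ does not depend on $m$, we have $n=O(m)$, and (11) completes the proof. ∎
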